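# OPI: Optimal Preference Inference from Adaptively Collected Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless bandit with preference feedback, the decision maker can compare only the arms it activates, in the states they currently occupy. All other preferences must be inferred, with error bars, from comparisons chosen in response to earlier outcomes. With $K$ arm–state pairs, known confidence intervals can stay wider than $\varepsilon$ for about $K^2/\varepsilon^2$ comparisons, whereas noisy scalar rewards need about $K/\varepsilon^2$ observations. We close this gap. Our online preference inference (OPI) algorithm computes intervals for all Bradley–Terry reward differences in polynomial time. They are valid at all times under every adaptive design, and they exceed width $\varepsilon$ on only $\tilde O(K/\varepsilon^2)$ comparisons, which is optimal up to logarithms. We also show that the usual approach cannot achieve this. Among widths that are monotone functions of the comparison counts, we determine the smallest valid one, graph by graph, up to logarithms. It is given by a hereditary version of effective resistance, and it forces the quadratic dependence on $K$. As an application, we obtain an index policy that certifies its activations and asks for finitely many comparisons over an infinite horizon.

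## 1 Introduction

In a restless multi-armed bandit (RMAB), a decision maker (DM) activates $B$ of $N$ Markovian arms at each epoch (Whittle, 1988). Xiong et al. (2025) introduced Pref-RMAB, in which rewards are hidden and the DM observes Bradley–Terry (BT) comparisons between activated arms. Their algorithm DOPL relies on *preference inference*. When an arm–state pair is seldom compared with a reference, DOPL estimates that preference through a third pair and adds the two error bars.

The aim is for a comparison with any opponent to be worth about as much as a scalar observation. The analysis of DOPL uses this property when it replaces the number of comparisons with the reference by the number of visits. Inference through one intermediate pair does not deliver it. With $K=N|\mathcal S|$ arm–state pairs, the widths along $T$ comparisons can sum to order $K\sqrt T$, against $\sqrt{KT}$ for scalar observations. The elliptical confidence sets used in dueling bandits and online preference learning also give $\tilde O(K\sqrt T)$ (Saha, 2021; Ben Yahmed et al., 2026).

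If the comparisons are fixed in advance, one can average over all paths, and the error is governed by effective resistance (Hendrickx et al., 2019; 2020). Online, however, earlier outcomes determine which arms are activated, and hence which pairs are compared later. In general linear models such adaptivity has a polynomial price in the dimension (Khamaru et al., 2021; Lattimore, 2023; Jin, 2026). This leads to our question:

> *Can adaptively collected comparisons certify preferences as fast as scalar observations certify rewards?*

We show that they can, on the pairs that come up for comparison, although no monotone function of the comparison counts achieves this.

*First*, we construct OPI. Under every adaptive design, only $\tilde O(K/\varepsilon^2)$ comparisons ever involve a pair whose interval is wider than $\varepsilon$, so the widths sum to $\tilde O(\sqrt{KT})$ (Theorem 1). No reference item, forced exploration or connectivity assumption is needed. The confidence set is a polytope. The analysis replaces the elliptical potential with the entropy of a random walk run backward through the comparisons.

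*Second*, we characterize what comparison counts can certify. Effective resistance is defined by one energy constraint on the whole graph. Its adaptive counterpart imposes a constraint on every subset of items. This quantity gives a valid width, and no monotone count-based width improves on it by more than logarithmic factors, on any graph with at most $K/400$ vertices (Theorem 2). It follows that all such widths, including the Hoeffding, pivot and elliptical ones, can stay large for $\tilde\Omega(K^2/\varepsilon^2)$ comparisons.

*Third*, we apply OPI to Pref-RMAB with arbitrary dynamics. The resulting index policy asks for $\tilde O(N|\mathcal S|/\varepsilon^2)$ comparisons in total. Apart from a number of activations of the same order, it certifies each activation in advance to be $\varepsilon$-correct (Theorem 3).

## 2 Preliminaries and Problem Formulation

**Notation.** We write $[K]=\{1,\dots,K\}$ with $K\ge2$, and $\sigma(x)=1/(1+e^{-x})$. The point mass at $u$ is $\mathbf 1_u$, and $H$ is Shannon entropy in nats. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides polylogarithmic factors.

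### 2.1 Restless Bandits with Preference Feedback

Arm $n\in[N]$ has an observed state $S_n^t\in\mathcal S$. When activated, it earns an unobserved reward $r_n(S_n^t)\in[0,1]$. We call an arm–state pair an *item*, so the rewards form a vector $r\in[0,1]^K$. Put $\lambda_u=e^{r_u}\in[1,e]$. Under the BT model (Bradley & Terry, 1952), $u$ wins a comparison with $v$ with probability
$$\sigma(r_u-r_v)=\frac{\lambda_u}{\lambda_u+\lambda_v}.$$

### 2.2 Online Setting and Uncertain Comparisons

In each round $t=1,2,\dots$, a *design* selects a set of disjoint pairs of items, for example a single pair. Given the past and this selection, the outcomes are independent BT draws. A design is any randomized function of the past, and the inference procedure is not told which design is in use. Guarantees must hold for every $r$ and every design, so the design may also depend on $r$. Any Pref-RMAB policy, under any transition kernels, defines a design.

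Before round $t$, an inference procedure reports an interval $I_t(u,v)$ of length $w_t(u,v)$ for every pair. The procedure is *$\delta$-valid* if, for every $r$ and every design,
$$\Pr\big(r_u-r_v\in I_t(u,v)\text{ for all }t,u,v\big)\ge1-\delta .$$
The *width* of a comparison $\{u,v\}$ made in round $t$ is $w_t(u,v)$. Let $\mathrm{Unc}(\varepsilon)$ be the number of comparisons, over all rounds, whose width exceeds $\varepsilon$.

### 2.3 Count Rules

The *comparison graph* $G$ records the number $G_{uv}$ of comparisons of each pair. A *count rule* is a function $W(G;i,j)$ that is invariant under relabeling the items and nonincreasing in every count. It may depend on $K$, on a horizon $T$ and on $\delta$.

A count rule is *$(T,\delta)$-valid* if there are estimators $\hat D_{ij}$ with the following property. For every $r$ and every design that stops after at most $T$ comparisons, with probability at least $1-\delta$,
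$$|\hat D_{ij}-(r_j-r_i)|\le W(G;i,j)\quad\text{for all }i,j,$$
where $G$ is the final graph. The estimators may use the entire ordered history.

The Hoeffding width, DOPL's inferred width with the best intermediate item, and the elliptical width are all count rules once their logarithmic factors are evaluated at the horizon.

For $U\subseteq[K]$ and $\phi\in\mathbb R^K$, define the energy
$$\mathcal E_U(\phi)=\sum_{\{u,v\}\subseteq U}G_{uv}(\phi_u-\phi_v)^2 .$$
The effective resistance $R_G$ satisfies $\sqrt{R_G(i,j)}=\sup\{\phi_j-\phi_i:\mathcal E_{[K]}(\phi)\le1\}$. We define the *hereditary resistance distance* by
$$\rho_G(i,j)=\sup\big\{\phi_j-\phi_i:\ \mathcal E_U(\phi)\le|U|\text{ for every }U\subseteq[K]\big\}.\tag{1}$$

## 3 Online Preference Inference

### 3.1 Confidence Sets for Preferences

For a comparison $s$ between $u$ and $v$, and for $x\in[1,e]^K$, define the residual
$$Z_{s,u}(x)=\begin{cases}x_v&\text{if }u\text{ wins},\\ -x_u&\text{if }u\text{ loses}.\end{cases}$$
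It is linear in $x$ and has conditional mean zero at $x=\lambda$. OPI requires certain sums of residuals to be small. It chooses the terms of each sum before seeing their outcomes, so each sum concentrates with no dimension factor.

The parameters are
$$J=\lceil\log_2(8K)\rceil,\qquad\alpha=\frac1{60J},\qquad\gamma=\frac{\alpha^2}{192J},\qquad\kappa=\frac{80J}{\alpha^2},$$
and, for $\ell=0,1,\dots$,
$$\varepsilon_\ell=2^{-\ell},\qquad L_\ell=\ln\frac{3\cdot2^{\ell+1}\kappa K^3(J+1)}{\delta},\qquad m_\ell=\Big\lceil\frac{3000L_\ell}{\gamma^2\varepsilon_\ell^2}\Big\rceil .$$

OPI maintains a polytope $\Lambda_t$, starting from $\Lambda_1=[1,e]^K$. For each triple $(\ell,a,j)$ with $\ell\ge0$, $a\in[K]$ and $0\le j\le J$, it also keeps a list of comparisons, called a *ledger*. The *members* of a ledger are the items that appear in its entries. Round $t$ has four steps.

**Step 1: Intervals.** Report $I_t(u,v)=\{\ln(x_u/x_v):x\in\Lambda_t\}$.

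**Step 2: Levels.** Give each selected pair $\{u,v\}$ of positive width the level $\ell$ for which $\varepsilon_\ell<w_t(u,v)\le2\varepsilon_\ell$.

**Step 3: Localization.** Define
$$q_t^\ell(u,a)=\frac{2^{-w_t(u,a)/(2\varepsilon_\ell)}}{\sum_{b\in[K]}2^{-w_t(u,b)/(2\varepsilon_\ell)}} .$$
Enter a pair $\{u,v\}$ of level $\ell$ in every ledger $(\ell,a,j)$ with $\min\{q_t^\ell(u,a),q_t^\ell(v,a)\}\ge2^{-j}$.

**Step 4: Constraints.** Observe the outcomes. In a ledger of level $\ell$, the entries involving an item $u$ are split, in time order, into *blocks of $u$*, each of size $m_\ell$. For every block $\mathcal B$ of an item $u$ that is completed in this round, add the constraint
$$\Big|\sum_{s\in\mathcal B}Z_{s,u}(x)\Big|\le e\sqrt{2m_\ell L_\ell}.\tag{2}$$
The resulting polytope is $\Lambda_{t+1}$. If it is empty, OPI stops recording and reports $[-1,1]$ from then on.

**Remark 1.** Each interval is found by solving two linear-fractional programs with $K$ variables and polynomially many constraints. While $\Lambda_t$ is nonempty, $w_t$ is a pseudometric, is at most $2$, and is nonincreasing in $t$.

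### 3.2 Certified Index Policy

Let $2\le B\le N$. At epoch $t$, the target index of arm $n$ is $\mathcal I_n=r_n(S_n^t)+b_n^t$. The offsets $b_n^t$ are any numbers known before the decision, such as look-ahead terms. We identify each arm with its current item. Let $\bar D(v,u)$ be OPI's upper confidence bound on $\mathcal I_v-\mathcal I_u$. Given a tolerance $\varepsilon\in[0,1]$, the policy acts as follows.

1. Choose any $x\in\Lambda_t$. The $\lfloor B/2\rfloor$ arms with the largest values of $\ln x_n+b_n^t$ are *leaders*.
2. Each leader $u$ in turn takes as its *partner* the unselected arm $v$ that maximizes $\bar D(v,u)$. If $B$ is odd, the last leader takes two partners in this way.
3. Activate all leaders and partners. A leader and its partners form a *group*. The width of a group is the largest width of its leader–partner pairs.
4. In each group of width greater than $\varepsilon$, compare the widest leader–partner pair.

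Before any feedback, the policy announces a certificate $\mathrm{cert}_t$, equal to three times the sum of the group widths. Let $\mathrm{gap}_t$ be the sum of the $B$ largest indices minus the sum of the activated indices.

## 4 Theoretical Guarantee

**Theorem 1.** *For every $r$ and every design, the following hold with probability at least $1-\delta$. All intervals of OPI contain the true differences. For all $\varepsilon\in(0,1]$,*
$$\mathrm{Unc}(\varepsilon)\le C\,\frac K{\varepsilon^2}\,\ln^{10}(2K)\,\ln\frac{2K}{\varepsilon\delta}.$$
*For all $T$, the widths of the first $T$ comparisons sum to at most $C\ln^5(2K)\sqrt{KT\ln(2KT/\delta)}$.*

*Conversely, for each $\varepsilon\le1/4$ there are rewards and a nonadaptive design on which every $\frac18$-valid procedure has $\mathbb E\,\mathrm{Unc}(\varepsilon)\ge\lfloor K/2\rfloor/(4\varepsilon^2)$.*

The widths of OPI depend on the order and the outcomes of the comparisons. The next theorem describes what count rules can do.

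**Theorem 2.**

*(a) The count rule $W(G;i,j)=19\,\rho_G(i,j)\sqrt{\ln(2K(T+1)/\delta)}$ is $(T,\delta)$-valid.*

*(b) Let $W$ be any $(T,\frac13)$-valid count rule. Let $G$ be any comparison graph on a set of $k\le K/400$ items containing $i\ne j$, in which each item has at most $T/K$ comparisons. Then*
$$W(G;i,j)\ge\min\Big\{\frac1{144},\ \frac{\ln(K/k)}{100\sqrt{\ln K}}\,\rho_G(i,j)\Big\}.$$

Widths above $2$ are trivial. After truncation at that value, the two bounds match up to logarithms. They match up to a constant factor when $k\le\sqrt K$ and $T/\delta$ is polynomial in $K$.

**Corollary 1.** *Let $K\ge800$, $\varepsilon\le c/\sqrt{\ln K}$ and $T\ge K^2/\varepsilon^2$. There is a fixed sequence of at least $cK^2/(\varepsilon^2\ln K)$ comparisons along which every $(T,\frac13)$-valid count rule exceeds $\varepsilon$ on each pair about to be compared.*

**Remark 2.** Let $d_G$ be the shortest-path distance with edge lengths $G_{uv}^{-1/2}$. For a graph on $k$ items,
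$$\sqrt{R_G}\le\rho_G\le\min\{\sqrt{kR_G},\ \sqrt2\,d_G\}.$$
The first inequality holds because a vector of total energy at most one is feasible in (1). The second follows by taking $U$ to be the vertex set or a single edge. If $G$ is connected and planar, each $U$ spans at most $3|U|$ distinct edges, so $\phi=d_G(i,\cdot)/\sqrt3$ is feasible and $\rho_G\ge d_G/\sqrt3$. Thus on planar graphs, adding errors along one path, as DOPL does for two edges, is optimal among count rules up to logarithms. Appendix B gives a simple example in which parallel paths do not help.

**Theorem 3.** *Consider Pref-RMAB with $B\ge2$ and any state dynamics. Each of the following holds with probability at least $1-\delta$.*

*(a) Use any activation policy, and in each epoch compare one activated arm with the other $B-1$, one at a time. Then OPI's intervals for these reward differences are all correct, and their widths over $T$ epochs sum to $\tilde O(\sqrt{BN|\mathcal S|T})$.*

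*(b) Use the certified index policy. At every epoch, no passive arm's index exceeds an activated arm's index by more than the width of the latter's group. Moreover,*
$$\mathrm{gap}_t\le\mathrm{cert}_t\ \text{ for all }t,\qquad\sum_{t\le T}\mathrm{cert}_t\le\tfrac32\varepsilon BT+\tilde O\big(\sqrt{BN|\mathcal S|T}\big).$$
*If $\varepsilon>0$, the policy makes $\tilde O(N|\mathcal S|/\varepsilon^2)$ comparisons over the infinite horizon.*

**Remark 3.** Part (a) gives the scalar-feedback rate that preference inference was meant to provide, with a reference arm that may change between epochs. A fixed reference cannot work for every policy, since it may never be activated.

**Proof Sketch.** Theorem 1 rests on three lemmas, proved in Appendix C. Give ledger $(\ell,a,j)$ the weight $2^{-j}$.

**Lemma 1.** *While the polytope is nonempty, the following hold at each level $\ell$.*

*(i) Each comparison of level $\ell$ is entered in ledgers of total weight at least $1/16$.*

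*(ii) Over all rounds, each item joins ledgers of level $\ell$ of total weight at most $2J$.*

*(iii) If $u$ has joined ledger $(\ell,a,j)$ by round $t$, then $w_t(u,a)\le2J\varepsilon_\ell$.*

It therefore suffices to bound the number of entries in a ledger by a multiple of its number of members.

**Bounding one ledger.** Fix a ledger with block size $m$. For the analysis only, attach to each item $u$ a probability vector $p_u$ on $[K]$, initially $\mathbf 1_u$. Suppose a block of $u$ is completed. Let $\mathcal W$ be the set of its entries that $u$ won. For $s\in\mathcal W$, let $v_s$ be the loser, and let $p_{(s)}$ be the loser's vector at the start of the round containing $s$. At the end of the current round, update
$$\bar p=p_u+\sum_{s\in\mathcal W}\omega_s(p_{(s)}-p_u),\qquad p_u\leftarrow(1-\gamma)\bar p+\gamma\mathbf 1_u,\qquad\text{where }\omega_s=\frac{\lambda_{v_s}}{6m}.\tag{3}$$
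Since $\sum_s\omega_s\le e/6<1/2$, the result is a probability vector. Write $p_u^t$ for its value at the start of round $t$.

The constraints (2) force the ratio $x_u/\lambda_u$ to be close to the average of $x/\lambda$ under $p_u$. Two items with a wide interval must therefore have different vectors.

**Lemma 2.** *If $\lambda\in\Lambda_t$, every entry $\{u,v\}$ made in round $t$ satisfies $\|p_u^t-p_v^t\|_1\ge\alpha$.*

Mixing different vectors raises entropy, and each member's entropy is at most $\ln K$. This limits the number of entries.

**Lemma 3.** *With probability at least $1-\delta$, we have $\lambda\in\Lambda_t$ for all $t$, and every ledger of level $\ell$ with member set $V$ has at most $\kappa m_\ell|V|$ entries at all times.*

## 5 Conclusion

Under arbitrary adaptive data collection, BT comparisons certify the differences being compared at the same rate as scalar observations, up to logarithms. Monotone count-based widths cannot reach this rate. Their limit is the hereditary resistance distance, which plays the role that effective resistance plays for fixed designs.

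### Limitations

The constants and logarithmic powers in OPI are large, and we report no experiments. The linear residuals use the BT model and bounded rewards. The estimator in Theorem 2(a) is not computationally efficient, and Theorem 2(b) concerns estimators that are not told the design. Theorem 3(b) measures how well a given index is followed. Its cumulative gap equals regret against the optimal policy when the offsets are zero and the dynamics are exogenous. We claim no such regret bound for action-dependent dynamics.

## A Related Work

**Ranking on a fixed graph.** Hendrickx et al. (2019; 2020) relate BT estimation error to resistance. Han et al. (2026) and Yang & Ma (2026) give recent guarantees on general comparison graphs. Our setting differs in that earlier outcomes may determine the graph. Our residuals are the balance equations behind Rank Centrality (Negahban et al., 2017).

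**Inference from adaptive data.** Self-normalized bounds (Abbasi-Yadkori et al., 2011) allow every design, at the cost of the square root of the dimension. For general covariates a polynomial cost is unavoidable (Khamaru et al., 2021; Lattimore, 2023; Jin, 2026). Lin et al. (2023) reduce it by restricting adaptivity. We leave adaptivity unrestricted and use the graph structure. The quantity $\mathrm{Unc}(\varepsilon)$ is the sample complexity of the "knows what it knows" framework (Li et al., 2008).

**Online preference learning.** Saha (2021) and Ben Yahmed et al. (2026) bound regret through cumulative confidence widths. Saha & Gaillard (2021) study changing availability under a total order alone, where quadratic dependence on $K$ is necessary. The policy in Section 3.2 combines optimistic challengers (Zoghi et al., 2014), selective queries (Sekhari et al., 2023) and policy certificates (Dann et al., 2019).

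**Techniques.** Sorting observations by width is due to Auer (2002), whose analysis needs conditional independence within each level. Our localization is a fractional, online relative of exponential-shift clustering (Miller et al., 2013). Entropy potentials for mixing appear in cut-matching games (Khandekar et al., 2007) and in the study of harmonic functions (Benjamini et al., 2015).

## B A Motivating Example

Effective resistance fails even when the design is simple and known. Compare each item $v\notin\{i,j\}$ once with $i$. If $v$ wins, compare it once with $j$. Consider two hypotheses.

- All rewards equal $1/2$.
- We have $r_i=1/2$ and $r_j=1/2+x$, and the other rewards are independent and uniform on $\{0,1\}$.

Here $x$ solves
$$\sigma(\tfrac12)\,\sigma(\tfrac12-x)+\sigma(-\tfrac12)\,\sigma(-\tfrac12-x)=\tfrac12 .$$
The left side exceeds $0.506$ at $x=0.1$ and is below $0.483$ at $x=0.2$, so a solution $x\in(0.1,0.2)$ exists.

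Under the second hypothesis, $v$ beats $i$ with probability $1/2$. The left side above is the conditional probability that $v$ then beats $j$. Hence all outcomes are independent fair coins under both hypotheses, and no estimator of $r_j-r_i$ has error at most $0.05$ with probability above $1/2$ under both. Yet the final graph has about $K/2$ disjoint two-edge paths from $i$ to $j$, so $R_G(i,j)\approx4/K$.

## C Proof of Theorem 1

### C.1 Proof of Lemma 1

Write $\varepsilon=\varepsilon_\ell$, $f_t(u,a)=2^{-w_t(u,a)/(2\varepsilon)}$ and $F_t(u)=\sum_af_t(u,a)\in[1,K]$, so that $q_t=f_t/F_t$.

(i) If $w_t(u,v)\le2\varepsilon$, the triangle inequality gives $q_t(v,a)\ge q_t(u,a)/4$. The numbers $\mu_a=\min\{q_t(u,a),q_t(v,a)\}$ therefore sum to at least $1/4$. Those below $2^{-J}$ contribute at most $K2^{-J}\le1/8$. For every other $a$, the comparison enters a ledger $(\ell,a,j)$ of weight at least $\mu_a/2$. The total weight is at least $1/16$.

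(ii) The ledgers $(\ell,a,\cdot)$ that $u$ joins have total weight at most $2\sup_tq_t(u,a)$. Both $f_t$ and $F_t$ are nondecreasing in $t$, so
$$q_t(u,a)\le q_1(u,a)+\sum_{s\ge2}\frac{f_s(u,a)-f_{s-1}(u,a)}{F_s(u)} .$$
Summing over $a$ gives
$$\sum_a\sup_tq_t(u,a)\le1+\sum_{s\ge2}\frac{F_s(u)-F_{s-1}(u)}{F_s(u)}\le1+\ln K\le J .$$

(iii) In the round $s$ in which $u$ joins, $f_s(u,a)\ge q_s(u,a)\ge2^{-J}$. Thus $w_s(u,a)\le2J\varepsilon$, and widths never increase. ∎

### C.2 Proof of Lemma 2

Fix the ledger $(\ell,a,j)$ and drop the subscript $\ell$. Take any $x\in\Lambda_t$ and put $h_u=x_u/\lambda_u\in[1/e,e]$.

For a comparison $s$ between $u$ and $v$, the quantity $Z_{s,u}(x)-h_uZ_{s,u}(\lambda)$ equals $\lambda_v(h_v-h_u)$ if $u$ wins, and $0$ otherwise. Both $x$ and $\lambda$ satisfy (2) for every block completed before round $t$. For such a block of $u$, it follows that
$$\Big|\sum_{s\in\mathcal W}\omega_s(h_{v_s}-h_u)\Big|\le\frac{(1+e)e\sqrt{2mL}}{6m}\le\nu:=2.5\sqrt{L/m}.\tag{4}$$

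We claim that
$$|h_u-\langle p_u^{t'},h\rangle|\le\nu/\gamma\quad\text{for all }u\text{ and all }t'\le t.\tag{5}$$
The left side is initially zero. Consider an update (3), and assume (5) for all earlier vectors. By convexity, $\langle\bar p,h\rangle$ is within $\nu/\gamma$ of $h_u+\sum_s\omega_s(h_{v_s}-h_u)$. By (4), it is then within $\nu/\gamma+\nu$ of $h_u$. The new error is at most $(1-\gamma)(\nu/\gamma+\nu)\le\nu/\gamma$, which proves (5). Since $3000>(20e)^2$, our choice of $m$ gives $2\nu/\gamma\le\varepsilon/(4e)$.

Now let $\{u,v\}$ be an entry made in round $t$. Its interval contains $r_u-r_v$ and is longer than $\varepsilon$. We can therefore choose $x\in\Lambda_t$ with $|\ln h_u-\ln h_v|>\varepsilon/2$, and then $|h_u-h_v|>\varepsilon/(2e)$.

The vectors $p_u^t$ and $p_v^t$ are supported on members of the ledger. By Lemma 1(iii), every member $z$ has $|\ln h_z-\ln h_a|\le2J\varepsilon$, and so $|h_z-h_a|\le2eJ\varepsilon$. Combining this with (5),
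$$\frac{\varepsilon}{2e}<|h_u-h_v|\le\frac{\varepsilon}{4e}+2eJ\varepsilon\,\|p_u^t-p_v^t\|_1 .$$
Hence $\|p_u^t-p_v^t\|_1>1/(8e^2J)>\alpha$. ∎

### C.3 Proof of Lemma 3

**The good event.** Order the comparisons within each round arbitrarily, before their outcomes are drawn. Fix a ledger and drop the subscript $\ell$.

Whether a comparison belongs to a given block of a given item is decided before its outcome. The residuals $Z_{s,u}(\lambda)$ are martingale differences bounded by $e$. By the Azuma–Hoeffding inequality, the probability that the block is completed and $\lambda$ violates (2) is at most $2e^{-L}$.

Number the ledger's entries $s=1,2,\dots$. For an entry made in round $t$, with winner $u$ and loser $v$, put
$$X_s=\lambda_v\big(H(p_v^t)-H(p_u^t)\big).$$
Then $|X_s|\le eJ$. The two possible outcomes contribute $\pm\frac{\lambda_u\lambda_v}{\lambda_u+\lambda_v}(H(p_v^t)-H(p_u^t))$ to the conditional mean, which is therefore zero. Apply Hoeffding's lemma and Ville's inequality with parameter $\alpha^2/(8e^2J^2)$. With probability at least $1-e^{-L}$,
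$$\sum_{s\le M}X_s\ge-\frac{M\alpha^2}{16}-\frac{8e^2J^2L}{\alpha^2}\ge-\frac{M\alpha^2}{16}-m\quad\text{for all }M.\tag{6}$$

Let the good event be that, in every ledger, (6) holds and $\lambda$ satisfies (2) for the first $\kappa K$ blocks of every item. It fails with probability at most
$$\sum_{\ell\ge0}K(J+1)\cdot3\kappa K^2e^{-L_\ell}=\delta .$$

We work on the good event and use induction on $t$. Assume $\lambda\in\Lambda_t$, which is true for $t=1$. Then Lemma 2 applies to all entries made in rounds up to $t$.

**Entropy gained in one block.** An item takes part in at most one comparison per round, so $p_u$ is constant throughout a block of $u$. Put $\omega_0=1-\sum_{s\in\mathcal W}\omega_s$, which is at least $\sum_{s\in\mathcal W}\omega_s$. The entropy of the mixture in (3) is
$$H(\bar p)=\omega_0\big[H(p_u)+\mathrm{KL}(p_u\|\bar p)\big]+\sum_{s\in\mathcal W}\omega_s\big[H(p_{(s)})+\mathrm{KL}(p_{(s)}\|\bar p)\big].$$
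Pinsker's inequality, the triangle inequality and Lemma 2 give
$$\mathrm{KL}(p_u\|\bar p)+\mathrm{KL}(p_{(s)}\|\bar p)\ge\tfrac14\|p_u-p_{(s)}\|_1^2\ge\alpha^2/4 .$$
By concavity, mixing with $\mathbf 1_u$ lowers the entropy by at most $\gamma J$. Since $\lambda_{v_s}\ge1$, the update raises $H(p_u)$ by at least
$$\frac1{6m}\sum_{s\in\mathcal W}\Big(X_s+\frac{\alpha^2}4\Big)-\gamma J.\tag{7}$$

**Summing over blocks.** Suppose the ledger has $M\ge1$ entries and member set $V$ at the end of round $t$. We use three facts.

- The total entropy starts at zero and is at most $|V|J$.
- At most $2M/m$ blocks have been completed.
- At most $|V|m$ entries lie in an incomplete block of their winner, and each has $X_s+\alpha^2/4\le eJ+1$.

Sum (7) over all completed blocks and multiply by $6m$. This gives
$$6m|V|J\ge\sum_{s\le M}X_s+\frac{M\alpha^2}4-|V|m(eJ+1)-12M\gamma J .$$
Now use (6), $12\gamma J=\alpha^2/16$ and $J\ge4$:
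$$\frac{M\alpha^2}8\le|V|m(6J+eJ+2)\le10|V|mJ .$$
Thus $M\le\kappa m|V|$. In particular, no item has completed more than $\kappa K$ blocks in any ledger. The good event then gives $\lambda\in\Lambda_{t+1}$, which completes the induction. ∎

### C.4 Completing the Proof

Work on the event of Lemma 3, where all intervals are correct. By Lemma 1(i), Lemma 3 and Lemma 1(ii), the number of comparisons of level $\ell$ is at most
$$16\cdot\kappa m_\ell\cdot2JK=O(KJ^{10}L_\ell4^\ell).$$
A comparison of width greater than $\varepsilon$ has $2^\ell<2/\varepsilon$. Summing over these levels gives the bound on $\mathrm{Unc}(\varepsilon)$.

Put $A=CK\ln^{10}(2K)\ln(2KT/\delta)$ with $C$ large. Then $\mathrm{Unc}(\varepsilon)\le A/\varepsilon^2$ for all $\varepsilon\ge T^{-1/2}$. With $\varepsilon_*=\sqrt{A/T}$, the first $T$ widths sum to at most
$$T\varepsilon_*+\int_{\varepsilon_*}^\infty A\varepsilon^{-2}\,d\varepsilon=2\sqrt{AT}.$$

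For the converse, let all rewards equal $1/2$, and compare each of $\lfloor K/2\rfloor$ disjoint pairs $\lceil\varepsilon^{-2}\rceil$ times. Fix one of these comparisons, and consider the alternative that raises one of its two rewards by $2\varepsilon$. Each earlier comparison of the same pair contributes divergence $\ln\cosh\varepsilon\le\varepsilon^2/2$. The two laws of the history thus have divergence at most $1/2$, and total variation distance at most $1/2$. An interval of length at most $\varepsilon$ misses one of the two true differences. Such an interval therefore has probability at most $\frac18+\frac18+\frac12$. Each comparison is counted in $\mathrm{Unc}(\varepsilon)$ with probability at least $1/4$, as required. ∎

## D Proof of Theorem 2 and Corollary 1

### D.1 Proof of Theorem 2(a)

We apply the standard Hellinger argument for maximum likelihood to every subset of items. Put $\beta=\ln(2K(T+1)/\delta)\ge1$. For nonempty $U$, let $\mathcal L_U$ be the log-likelihood of the comparisons with both items in $U$. Let $\hat r^U$ maximize it over the grid $\{0,1/T,\dots,1\}^U$.

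The Hellinger affinity of Bernoulli laws with means $p$ and $q$ is at most $e^{-(p-q)^2/2}$, and $\sigma'\ge0.19$ on $[-1,1]$. So for each grid point $\theta$, the process
$$\exp\Big(\tfrac12\big(\mathcal L_U(\theta)-\mathcal L_U(r)\big)+\tfrac1{60}\mathcal E_U(\theta-r)\Big)$$
is a nonnegative supermartingale as comparisons accumulate. By Ville's inequality, it stays below $e^{\beta|U|}$ for all $U$ and $\theta$, except with probability at most
$$\sum_{k\ge1}K^k(T+1)^ke^{-\beta k}\le\delta .$$

Rounding $r$ to the grid changes $\mathcal L_U$ by at most $1$, so $\mathcal L_U(\hat r^U)\ge\mathcal L_U(r)-1$. On the event above, therefore, $\mathcal E_U(\hat r^U-r)\le90\beta|U|$ for all $U$.

Choose any $\hat r\in[0,1]^K$ with $\mathcal E_U(\hat r^U-\hat r)\le90\beta|U|$ for all $U$. On this event one exists, because $r$ qualifies. The triangle inequality gives $\mathcal E_U(\hat r-r)\le360\beta|U|$ for all $U$. Hence $\pm(\hat r-r)/(19\sqrt\beta)$ are feasible in (1), and $\hat D_{ij}=\hat r_j-\hat r_i$ has the required accuracy. Finally, $\rho_G$ is invariant under relabeling and nonincreasing in $G$, so $W$ is a count rule. ∎

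### D.2 Proof of Theorem 2(b)

We construct two designs whose data have the same law. Both assemble a copy of $G$ by trying out unused items. The rewards on the two copies differ by a vector $\phi$ obtained from (1). Put
$$\tau=\frac{\ln(K/k)}{25\sqrt{\ln K}},\qquad\Delta=\min\{1/36,\ \tau\rho_G(i,j)\}.$$
It suffices to show that $W(G;i,j)\ge\Delta/4$.

**Step 1: A vector and an order.** Shift, scale and clip a feasible vector in (1). This gives $\phi$ with values in $[0,\Delta]$, with $\phi_i=0$ and $\phi_j=\Delta$, and with $\mathcal E_U(\phi)\le\tau^2|U|$ for all $U$.

Sort its $k$ values and close every gap between consecutive values that is shorter than $\Delta/(2k)$. No difference increases. Afterwards $\phi_j-\phi_i\ge\Delta/2$, and every nonzero difference is at least $\Delta/(2k)$.

Every set $U$ contains a vertex whose edges inside $U$ have energy at most $2\tau^2$. Remove such vertices one at a time, and number the vertices in the reverse order of removal. Then
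$$\sum_{u<v}G_{uv}(\phi_u-\phi_v)^2\le2\tau^2\quad\text{for every }v.\tag{8}$$

**Step 2: Ordering the opponents.** Fix $v$, and list its earlier neighbors with multiplicity as $u_1,\dots,u_d$. Put
$$\psi_0=0,\quad\psi_s=\phi_{u_s},\quad\psi_{d+1}=\phi_v,\qquad g_s=\psi_{s+1}-\psi_s,\qquad V_s=\sum_{s'=s}^d|g_{s'}| .$$
Let $D_a=2^{-a}\Delta$. An opponent is in class $a$ if $|\psi_s-\phi_v|\in(D_a/2,D_a]$. By Step 1, only classes $0\le a<Q:=\lfloor\log_2(4k)\rfloor$ occur. Order the list by increasing class, and within each class by increasing $\psi_s$. Put the opponents with $\psi_s=\phi_v$ last.

The terms $|g_s|$ of class $a$ sum to at most $4D_a$. Indeed, the moves within the class total at most $2D_a$, and the move out of it is at most $2D_a$. For $s$ in class $a$, this gives $V_s\le8D_a\le16|\psi_s-\phi_v|$. By (8),
$$V_0\le9\Delta\le\tfrac14,\qquad\sum_{s=1}^dV_s^2\le512\tau^2.\tag{9}$$

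Let $d_a$ be the size of class $a$, and let $d_{\le a}=\sum_{a'\le a}d_{a'}$. By (8),
$$\sum_aD_a^2d_{\le a}\le\tfrac43\sum_aD_a^2d_a\le\tfrac{32}3\tau^2 .$$
The Cauchy–Schwarz inequality now gives
$$\sum_{s=1}^d|g_s|\sqrt s\le4\sum_{a<Q}D_a\sqrt{d_{\le a}}\le14\tau\sqrt Q.\tag{10}$$

**Step 3: The two designs.** Draw $r$ uniformly from $[0,1]^K$. Design $b\in\{0,1\}$ assigns an item to each vertex $v=1,\dots,k$ in turn. It tries unused items in order of their labels until one is accepted, and it stops if it runs out of items. It defines $z_v$ by writing the accepted item's reward as $z_v+b\phi_v$.

A candidate for $v$ is compared successively with the items assigned to $u_1,\dots,u_d$. Let $\pi_s(\theta)=\sigma(\theta-z_{u_s})$ if it wins comparison $s$, and $\pi_s(\theta)=\sigma(z_{u_s}-\theta)$ if it loses. Let $F_0$ be the indicator function of $[0,1]$, and define
$$f_s(\theta)=\min\{F_s(\theta),F_s(\theta+g_s)\},\qquad F_{s+1}=f_s\,\pi_{s+1}.\tag{11}$$
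After $s$ comparisons, for $0\le s\le d$, the design writes the candidate's reward as $\theta+b\psi_{s+1}$. It keeps the candidate with probability
$$f_s(\theta)/F_s(\theta+bg_s),$$
where $0/0=0$, and otherwise discards it for good. A candidate kept after $d$ comparisons is accepted.

For each fixed $r$ this is a design in the sense of Section 2.2. Each candidate's trial uses at most $T/K$ comparisons, so the total is at most $T$.

**Step 4: The data have the same law.** Condition on the earlier trials and on $z_1,\dots,z_{v-1}$. A new candidate's reward is still uniform on $[0,1]$.

Fix a string of $s$ outcomes. We claim that, under either design, $F_s(\theta)$ is the joint density of the candidate producing this string and having reward $\theta+b\psi_s$. This is true for $s=0$. If it is true for $s$, the density at reward $\theta+b\psi_{s+1}$ is $F_s(\theta+bg_s)$, and keeping the candidate reduces it to $f_s(\theta)$. The next opponent has reward $z_{u_{s+1}}+b\psi_{s+1}$, so the next outcome has probability $\pi_{s+1}(\theta)$. This proves the claim.

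The probability of producing a given string and then being discarded is thus $\int F_s-\int f_s$ under both designs. Upon acceptance, the outcomes and $z_v$ have joint density $f_d$ under both. By induction over trials, the history, the assignment and the numbers $z_v$ have the same joint law for $b=0$ and $b=1$.

**Step 5: Acceptance is likely enough.** Unrolling (11) gives
$$f_d(\theta)=\min_{A\subseteq\{0,\dots,d\}}F_0(\theta+\xi_0)\prod_{s=1}^d\pi_s(\theta+\xi_s),\qquad\xi_s=\sum_{s'\in A,\ s'\ge s}g_{s'} .$$
We have $|\xi_s|\le V_s$. By (9), the first factor equals one for $\theta\in[1/4,3/4]$.

Let $\eta_s=(\ln\pi_s)'(\theta)$ and $Y_s=\eta_1+\dots+\eta_s$, with $Y_0=0$. Then $(\ln\pi_s)''\ge-1/4$ and $\sum_{s\ge1}\xi_s\eta_s=\sum_{s\in A}g_sY_s$. For $\theta\in[1/4,3/4]$, Taylor's theorem gives
$$f_d(\theta)\ge\Big(\prod_{s=1}^d\pi_s(\theta)\Big)\exp\Big(-\sum_{s=1}^d|g_s||Y_s|-\frac18\sum_{s=1}^dV_s^2\Big).$$
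Under the outcome law $\prod_s\pi_s(\theta)$, the $\eta_s$ are independent centered Bernoulli variables, so $\mathbb E|Y_s|\le\sqrt s/2$. Sum over outcomes, apply Jensen's inequality with (9) and (10), and integrate over $\theta\in[1/4,3/4]$. The acceptance probability is at least
$$\tfrac12\exp\big(-7\tau\sqrt Q-64\tau^2\big)\ge\tfrac12\sqrt{k/K}.$$
The last step uses $Q\le\log_2K$, which gives $7\tau\sqrt Q\le0.34\ln(K/k)$, together with $64\tau^2\le0.11\ln(K/k)$.

**Step 6: Conclusion.** With an unlimited supply of candidates, the expected number used would be at most $2\sqrt{kK}\le K/10$. By Markov's inequality, all vertices are assigned with probability at least $0.9$.

On that event, let $i',j'$ be the items assigned to $i,j$. The final graph contains a relabeled copy of $G$, so the rule gives $(i',j')$ a width of at most $W(G;i,j)$. Also,
$$r_{j'}-r_{i'}=z_j-z_i+b(\phi_j-\phi_i).$$
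The values for $b=0$ and $b=1$ are at least $\Delta/2$ apart. If $W(G;i,j)<\Delta/4$, the estimate misses at least one of them by more than its width. By Step 4, the two failure probabilities then sum to at least $0.9$. Validity bounds each of them by $1/3$, a contradiction. ∎

### D.3 Proof of Corollary 1

Let $k=\lfloor K/400\rfloor$ and $n=\lfloor1/(300\varepsilon^2\ln K)\rfloor$. For small enough $c$, we have $n\ge1$ and $\varepsilon<1/144$. Compare every pair among $k$ items $n$ times.

Throughout this sequence all counts are at most $n$, so each item has at most $kn\le T/K$ comparisons. The vector $\mathbf 1_j/\sqrt n$ is feasible in (1), so $\rho_G(i,j)\ge n^{-1/2}$ for all $i\ne j$. Theorem 2(b) gives
$$W(G;i,j)\ge\min\Big\{\frac1{144},\ \frac1{17\sqrt{n\ln K}}\Big\}>\varepsilon$$
before each of the $n\binom k2$ comparisons. ∎

## E Proof of Theorem 3

Work on the event of Theorem 1, with $K=N|\mathcal S|$. Part (a) is its bound on the sum of the first $(B-1)T$ widths.

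For part (b), the pairs compared in an epoch are disjoint, so each epoch is one round of a design. Let $z$ be a passive arm, let $u$ be a leader, and let $v$ be a partner of $u$. Since $z$ was available when $v$ was chosen,
$$\mathcal I_z-\mathcal I_u\le\bar D(z,u)\le\bar D(v,u).$$
The interval for $\mathcal I_v-\mathcal I_u$ has length $w_t(u,v)$ and contains the true value. It also contains the value given by the chosen point $x$, which is nonpositive because $u$ is a leader and $v$ is not. Therefore
$$\bar D(v,u)\le\min\{\mathcal I_v-\mathcal I_u,\ 0\}+w_t(u,v).$$
Both $\mathcal I_z-\mathcal I_v$ and $\mathcal I_z-\mathcal I_u$ are thus at most $w_t(u,v)$, which proves the first claim.

Match the passive arms among the best $B$ with the activated arms outside the best $B$. Each group has at most three arms, so $\mathrm{gap}_t\le\mathrm{cert}_t$.

Groups with no comparison contribute at most $\frac32\varepsilon B$ to each certificate. The remaining group widths over $T$ epochs are the widths of at most $BT/2$ comparisons, and they sum to $\tilde O(\sqrt{KBT})$ by Theorem 1. Finally, every comparison that the policy makes has width greater than $\varepsilon$. For $\varepsilon>0$, their total number is therefore $\mathrm{Unc}(\varepsilon)=\tilde O(K/\varepsilon^2)$. ∎
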